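\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}
\def\qed{\hfill $\Box$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Relative Speed Limit for Virus Eradication over Time-Varying Networked SIS Models with an Infrastructure Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider competing viruses on a directed, heterogeneous, time-varying network of $N$ individuals and shared resources. The known slow-variation condition for eradication in this model tolerates a speed that is exponentially small in $N$. We show that a \emph{relative} speed of order $1/N$ is tolerated. Suppose that the rates are bounded, that the instantaneous reproduction number of a virus is at most $R<1$, and that every node clears at least a fraction $\mu$ of its infection per step. If the entries of the next-generation matrix grow by at most a factor $e^{\kappa}$ per step, with $\kappa<2\mu(1-\sqrt R)^2/(N-1)$, then the virus is eradicated exponentially fast. Decreases are unrestricted, and $(N-1)/2$ may be replaced by the length of the longest path. Periodic examples show that, on complete networks with at least three individuals and more individuals than resources, and for sufficiently fine sampling, the bound is optimal up to an absolute constant for every $R$. It becomes exact when $\mu\to0$ and then $R\to0$. A version that lets new links appear contains the earlier slow-variation theorem.
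\end{abstract}

\section{Introduction}\label{sec:intro}

Public health measures usually aim at keeping the reproduction number of a disease below one. On a fixed contact network this is enough for eradication. On a changing network it is not: a positive system can grow although each of its frozen versions decays \citep{mierczynski}. A related effect is known in ecology as dispersal-induced growth \citep{katriel,benaim}. It is therefore important to know how fast a network may change before the instantaneous reproduction number becomes misleading.

We study this question for the discrete-time multi-competitive susceptible-infected-water-susceptible (SIWS) model, in which $n$ individuals interact with each other and with $q$ shared resources. Let $N=n+q$. For a single virus, \citet[Theorem~8]{cui} prove eradication when one constant system dominates the time-varying one and is at or below its epidemic threshold. \citet[Theorem~3]{gracy} need no such envelope. They show that a virus is eradicated if its linearized state matrices are bounded, have spectral radius at most $1-\eps$, and change slowly enough in norm. Their proof follows \citet{desoer}, and the speed that it allows has order $\eps^{4N+2}$.

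More is known for general linear systems. In continuous time, the method of freezing allows a speed of order $\eps^{N+1}$ \citep{vinograd}, and there are criteria that constrain only the average variation and admit unstable frozen matrices \citep{gao,liu}. All these results measure variation in norm, and the speeds that they derive from the spectral margin alone are exponentially small in $N$.

We instead measure the factor by which each transmission rate grows. The admissible speed then turns out to be quadratic in the margin and inversely proportional to the size of the network. Let $R<1$ bound the instantaneous reproduction number, let $\mu$ be a lower bound on the fraction of infection cleared per step, and let $d$ be the length of the longest simple path inside a strongly connected component. Under the well-posedness assumptions of Section~\ref{sec:model}, we obtain the following.
\begin{itemize}[leftmargin=*]
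\item A virus is eradicated exponentially fast if the relative growth of its next-generation matrix per step is, on average, less than
\[
\frac{\mu(1-\sqrt R)^2}{\min\{d,(N-1)/2\}}
\]
(Theorem~\ref{thm:main}). Rates may drop abruptly. A variant needs a stability margin only on average (Corollary~\ref{cor:avg}).
\item New links may also appear, subject to a bound in norm (Theorem~\ref{thm:add}). This contains \citep[Theorem~3]{gracy} and replaces its order $\eps^{4N+2}$ by $\eps^{d+2}$, where $d+2\le N+1$.
\item A virus can persist at relative speed
\begin{enumerate}
\item slightly above $2\mu(1-R)/d$, for small $\mu$, on any two-way path of length $d$ whose ends are individuals and which has no two consecutive resources (Theorem~\ref{thm:path}); and
\item $10^5\mu(1-R)^2/c$, for $R$ close to one and $\mu\le1/2$, on any directed cycle of $c\ge3$ individuals (Theorem~\ref{thm:cycle}).
\end{enumerate}
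For fine sampling, this determines the critical speed up to an absolute constant on all $3$-connected undirected contact networks, and on complete layered networks with $n\ge\max\{3,q+1\}$. On the latter it also gives the exact constant as $R\to0$ (Corollary~\ref{cor:critical}).
\end{itemize}

The proof uses a time-varying linear Lyapunov function, a standard device for positive systems \citep{briat}. The new ingredient is its choice, a geometric mean of first-passage weights, together with a bound on its sensitivity (Proposition~\ref{prop:v}). We borrow the loop-erasure decomposition of walks \citep{lawler}, the path-product inequality for inverse M-matrices \citep{willoughby,johnson}, and the use of H\"older's inequality in \citep{kingman}. That entrywise relative perturbations are benign for fixed Markov chains and diagonally dominant M-matrices is known from \citet{ocinneide} and \citet{alfa}.

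\medskip\noindent
\textbf{Notations:} Inequalities between vectors or matrices are entrywise. The all-ones vector is $\one$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the $1$-norm or the matrix norm that it induces. A real sequence $(a_k)$ \emph{has mean at most $a$} if there is $c_0$ with $\sum_{j=k_0}^{k-1}a_j\le a(k-k_0)+c_0$ for all $k>k_0\ge0$. A matrix sequence $M(k)$ \emph{has growth rate at most $\gamma$} if for each $\gamma'>\gamma$ there is $C$ with $\|M(k-1)\cdots M(k_0)\|\le Ce^{\gamma'(k-k_0)}$ for all $k>k_0\ge0$.

\section{Problem Formulation}\label{sec:model}

We use the model of \citet{gracy} and let all rates depend on time. There are $m$ viruses. The state of virus $r$ is $z^r=(x^r,w^r)\in\mathbb R^{n+q}$, where $x^r$ lists the infection probabilities of the individuals and $w^r$ the concentrations in the resources. With sampling parameter $h>0$,
\begin{equation}\label{eq:model}
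z^r(k+1)=z^r(k)+h\bigl(-D_f^r(k)+(I-X(k))B_f^r(k)\bigr)z^r(k),
\end{equation}
where
\[
X=\begin{bmatrix}\diag(\sum_{s=1}^m x^s)&0\\0&0\end{bmatrix},\qquad
B_f^r=\begin{bmatrix}B^r&B_w^r\\ C_w^r&A_w^r\end{bmatrix},\qquad
D_f^r=\begin{bmatrix}D^r&0\\0&\bar D_w^r\end{bmatrix}.
\]
The blocks of $B_f^r$ hold the person-to-person, resource-to-person, person-to-resource and resource-to-resource rates. The block $A_w^r$ has zero diagonal, while $B^r$ may have positive diagonal entries. The diagonal matrix $D^r$ holds the healing rates, and the diagonal matrix $\bar D_w^r$ holds the decay plus outflow rates of the resources.

\begin{assm}\label{assm:rates}
For each $r$, the matrices $B_f^r(k)$ are nonnegative and bounded in $k$, and the diagonal entries of $hD_f^r(k)$ lie in $(0,1]$.
\end{assm}

\begin{assm}\label{assm:domain}
The set $\mathcal D$ of states with $z^r\ge0$ and $w^r\le w^r_{\max}\one$ for all $r$, and with $\sum_r x^r\le\one$, is positively invariant. The initial state lies in $\mathcal D$.
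\end{assm}

These are the well-posedness properties on which \citep[Theorem~3]{gracy} also relies. Given Assumption~\ref{assm:rates}, substitution in \eqref{eq:model} shows that $\mathcal D$ is invariant if, at all times and for all $r$,
\begin{equation}\label{eq:inv}
h\sum_{s=1}^m\bigl(B^s\one+w^s_{\max}B_w^s\one\bigr)\le\one,\qquad
C_w^r\one+w^r_{\max}A_w^r\one\le w^r_{\max}\bar D_w^r\one .
\end{equation}

Fix a virus $r$ and write $M(k)=I-hD_f^r(k)+hB_f^r(k)\ge0$. We say that the virus is \emph{exponentially eradicated} if there are $C,\gamma>0$ such that $\|z^r(k)\|\le Ce^{-\gamma(k-k_0)}\|z^r(k_0)\|$ for all $k\ge k_0\ge0$ and all solutions in $\mathcal D$. Such solutions satisfy
\begin{equation}\label{eq:compare}
0\le z^r(k+1)\le M(k)z^r(k),
\end{equation}
so it suffices that $M(k)$ have a negative growth rate.

A \emph{splitting} with parameter $\mu\in(0,1]$ consists of diagonal matrices $H(k)$ with diagonal entries in $[\mu,1]$ and a bounded sequence $K(k)\ge0$ such that
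\begin{equation}\label{eq:split}
M(k)\le I-H(k)+K(k)H(k).
\end{equation}
Two choices are of particular interest.
\begin{enumerate}[label=(S\arabic*)]
\item $H=hD_f^r$ and $K=B_f^r(D_f^r)^{-1}$, when $hD_f^r(k)\ge\mu I$. Then $K(k)$ is the next-generation matrix \citep{diekmann}, $\rho(K(k))$ is the instantaneous reproduction number, and $1/\mu$ bounds the mean infectious period, measured in steps.
\item $H=I$, $\mu=1$ and $K=M$. Hypotheses on $K$ are then hypotheses on the state matrix, as in \citep{gracy}.
\end{enumerate}
Since \eqref{eq:split} is an inequality, $K$ may also be an upper envelope of either choice.

A matrix $Q$ is \emph{carried by} a directed graph $G$ if $j\to i$ is an edge of $G$ whenever $i\ne j$ and $Q_{ij}\neq0$. Throughout, $G$ is a fixed graph on the $N$ nodes that carries every $K(k)$. For a strongly connected component $\mathcal C$ of $G$, let $N_{\mathcal C}$ be its number of nodes and $d_{\mathcal C}$ the largest number of edges of a simple directed path in it. Define
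\begin{equation}\label{eq:omega}
d(G)=\max_{\mathcal C}d_{\mathcal C},\qquad
\omega(G)=\max_{\mathcal C}\,\min\Bigl\{d_{\mathcal C},\frac{N_{\mathcal C}-1}{2}\Bigr\}\le\min\Bigl\{d(G),\frac{N-1}{2}\Bigr\}.
\end{equation}

\section{A Lyapunov Function: Time-Invariant Case}\label{sec:frozen}

We first construct a Lyapunov function for a single frozen matrix and bound its dependence on that matrix. In this section $G$ is strongly connected with node set $V$, and we write $d=d(G)$ and $\omega=\omega(G)$. The matrix $Q\ge0$ is carried by $G$ and satisfies $\rho(Q)\le\varrho$, where $0<\varrho<1$. We count every $1\times1$ matrix as irreducible.

A walk $\gamma=(\gamma_0,\dots,\gamma_s)$ is any finite sequence of nodes. Its length is $|\gamma|=s$ and its weight is $\wt(\gamma)=\prod_{t<s}Q_{\gamma_{t+1}\gamma_t}$. The \emph{mean length} of a set of walks of positive finite total weight is $\sum|\gamma|\wt(\gamma)/\sum\wt(\gamma)$.

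Mean length controls sensitivity. Suppose that $0\le Q'\le e^\kappa Q$, and that a set of walks has total weight $Z$ under $Q$, and total weight $Z'$ and mean length $\ell'$ under $Q'$. Writing $\wt'$ for weights under $Q'$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Z\ge\sum_\gamma e^{-\kappa|\gamma|}\wt'(\gamma)\ge e^{-\kappa\ell'}Z'.
\end{equation}

For $p\in S\subseteq V$, let $Q_S$ be the principal submatrix on $S$. Let $\Gamma_p^S(t)=\sum_{s\ge0}t^s(Q_S^s)_{pp}$ be the generating function of the closed walks at $p$ that stay in $S$.

\begin{lem}\label{lem:loop}
Every $\Gamma=\Gamma_p^S$ satisfies $\Gamma(1)\le\frac1{1-\varrho}$ and $\frac{\Gamma'(1)}{\Gamma(1)}\le\frac{\varrho}{1-\varrho}$.
\end{lem}
\textit{Proof:} We have $(Q_S^s)_{pp}\le\rho(Q_S^s)\le\varrho^s$. This gives the first claim, and shows that $\Gamma(t)$ is finite for $0\le t<1/\varrho$. Let $f(t)=\sum_{s\ge1}f_st^s$ be the generating function of first returns to $p$ within $S$. Then $\Gamma(t)=\sum_{i\ge0}f(t)^i$, so $f(t)<1$ for $t<1/\varrho$. Hence $\sum_sf_s\varrho^{-s}\le1$, and Bernoulli's inequality yields
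\[
1-f(1)\ge\sum_sf_s(\varrho^{-s}-1)\ge(\varrho^{-1}-1)f'(1).
\]
The second claim follows because $\Gamma'/\Gamma=f'/(1-f)$. \qed

\medskip
The total weight of the walks from $j$ to $a$ is the entry $W_{aj}$ of $W=W(Q)=(I-Q)^{-1}$. A \emph{first-passage walk} from $j$ to $a$ visits $a$ only at its end. Let $F_{aj}$ be the total weight of these walks and, when $F_{aj}>0$, let $\ell_{aj}$ be their mean length. Thus $F_{aa}=1$ and $\ell_{aa}=0$.

\begin{lem}\label{lem:path}
If $F_{aj}>0$, then $\ell_{aj}\le d/(1-\varrho)$, and the set of all walks from $j$ to $a$ has mean length at most $(d+1)/(1-\varrho)$. Moreover,
\[
\|W\|\le\sum_{s=0}^d\frac{\|Q\|^s}{(1-\varrho)^{s+1}}.
\]
\end{lem}
\textit{Proof:} Cut a walk from $j$ to $a$ at its last visit to $p_0=j$. If it continues, call the next node $p_1$, cut at the last visit to $p_1$, and so on. This encodes the walk bijectively by a simple path $p=(p_0,\dots,p_s)$ from $j$ to $a$ and, for each $i$, a closed walk at $p_i$ in $S_i=V\setminus\{p_0,\dots,p_{i-1}\}$. Therefore
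\begin{equation}\label{eq:le}
\sum_{\gamma:\,j\to a}t^{|\gamma|}\wt(\gamma)=\sum_p t^{s}\wt(p)\prod_{i=0}^{s}\Gamma_{p_i}^{S_i}(t),
\end{equation}
and only paths with $s\le d$ contribute. For first-passage walks the same formula holds with the product $\prod_{i=0}^{s-1}\Gamma_{p_i}^{S_i\setminus\{a\}}(t)$.

The mean length is the logarithmic derivative of the generating function at $t=1$. It is thus a weighted average of the logarithmic derivatives of the summands. By Lemma~\ref{lem:loop}, these are at most $s+s\varrho/(1-\varrho)\le d/(1-\varrho)$ for first-passage walks. In \eqref{eq:le} there is one more factor, which adds at most $\varrho/(1-\varrho)$. Finally, the paths with $s$ edges that start at $j$ have total weight at most $\|Q\|^s$. Summing \eqref{eq:le} over $a$ at $t=1$ and using Lemma~\ref{lem:loop} gives the bound on $\|W\|$. \qed

\medskip
When $d$ is close to $N$, averaging over the target gains a factor of two. This factor is what makes Theorem~\ref{thm:main} asymptotically exact.

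\begin{lem}\label{lem:pairs}
Let $Q$ be irreducible. Then $F_{ap}F_{pa}\le1$ for all $a,p$, and
\[
\frac1N\sum_{a\in V}\ell_{aj}\le\frac{N-1}{2(1-\varrho)}\qquad\text{for every }j.
\]
\end{lem}
\textit{Proof:} The first claim is trivial for $a=p$, so let $a\ne p$. Concatenating first passages $p\to a\to p\to\dots\to p$ produces closed walks from which the pieces can be recovered. Hence $\sum_{i\ge0}(F_{ap}F_{pa})^i\le W_{pp}<\infty$, and $F_{ap}F_{pa}<1$.

Fix $j$. Consider the walks from $j$ that end at their first visit to $\{a,p\}$. Let $U_a$ and $U_p$ be the total weights of those ending at $a$ and at $p$. Then
\[
F_{aj}=U_a+U_pF_{ap},\qquad F_{pj}=U_p+U_aF_{pa}.
\]
With the first claim, this gives the path-product inequality $F_{ap}F_{pj}\le F_{aj}$. Put $\pi(p,a)=U_pF_{ap}/F_{aj}$, the share of $F_{aj}$ that comes from walks through $p$. We obtain
\begin{equation}\label{eq:pair}
\pi(p,a)\le\frac{U_p}{F_{pj}}=1-\pi(a,p).
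\end{equation}
Split a first-passage walk from $j$ to $a$ at its first visit to $p$ and at a marked visit to $p$. This shows that the sum of $\wt(\gamma)$ times the number of visits of $\gamma$ to $p$ equals $U_p\,\Gamma_p^{V\setminus\{a\}}(1)\,F_{ap}$. The length of such a walk is its number of visits to nodes other than $a$. By Lemma~\ref{lem:loop},
\[
\ell_{aj}=\sum_{p\ne a}\pi(p,a)\Gamma_p^{V\setminus\{a\}}(1)\le\frac1{1-\varrho}\sum_{p\ne a}\pi(p,a).
\]
Sum over $a$ and apply \eqref{eq:pair} to each of the $N(N-1)/2$ unordered pairs. \qed

\medskip
For irreducible $Q$, define the positive vector $v(Q)$ by
\begin{equation}\label{eq:v}
v_j(Q)=\prod_{a\in V}F_{aj}^{1/N}.
\end{equation}

\begin{proposition}\label{prop:v}
Let $Q,Q'\ge0$ be irreducible, carried by $G$, and of spectral radius at most $\varrho$.
\begin{enumerate}[label=\roman*)]
\item $v(Q)^\top Q\le v(Q)^\top$.
\item If $Q'\le e^\kappa Q$ with $\kappa\ge0$, then $v(Q')\le e^{\kappa\omega/(1-\varrho)}v(Q)$.
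\item If $Q_{ij}\ge\tau$ for every edge $j\to i$ of $G$, with $0<\tau\le1$, then $\tau^{N-1}\le v_j(Q)\le\tau^{1-N}$ for all $j$.
\end{enumerate}
\end{proposition}
\textit{Proof:} i) Splitting off the first step gives $\sum_iF_{ai}Q_{ij}=F_{aj}$ for $j\ne a$. For $j=a$ the sum is the weight of the first returns to $a$, which is less than $1=F_{aa}$ by the proof of Lemma~\ref{lem:loop}. By H\"older's inequality,
\[
\sum_iQ_{ij}\prod_aF_{ai}^{1/N}\le\prod_a\Bigl(\sum_iQ_{ij}F_{ai}\Bigr)^{1/N}\le v_j(Q).
\]
ii) By \eqref{eq:jensen}, $F_{aj}(Q')\le e^{\kappa\ell_{aj}(Q')}F_{aj}(Q)$. Take the geometric mean over $a$. Lemmas~\ref{lem:path} and~\ref{lem:pairs} bound $\frac1N\sum_a\ell_{aj}(Q')$ by $\omega/(1-\varrho)$.

iii) A simple path from $j$ to $a$ gives $F_{aj}\ge\tau^{N-1}$. Lemma~\ref{lem:pairs} then gives $F_{aj}\le1/F_{ja}\le\tau^{1-N}$. \qed

\section{Exponential Eradication: Time-Varying Case}\label{sec:tv}

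We return to an arbitrary graph $G$. Order its strongly connected components so that all $M(k)$ are block triangular. Each diagonal block inherits the splitting \eqref{eq:split}, and the corresponding block of $K(k)$ has no larger spectral radius or norm than $K(k)$. The off-diagonal blocks are bounded. By variation of constants and induction on the number of blocks, $M(k)$ has growth rate at most $\gamma$ whenever every diagonal block does. In the proofs of this section we may therefore assume that $G$ is strongly connected.

We also record a consequence of \eqref{eq:split}. If $v\ge0$ and $v^\top K(k)\le\lambda v^\top$ with $\lambda\le1$, then
\begin{equation}\label{eq:step}
v^\top M(k)\le v^\top\bigl(I-(1-\lambda)H(k)\bigr)\le\bigl(1-\mu(1-\lambda)\bigr)v^\top .
\end{equation}

\subsection{Slow relative growth}

The following is our main result.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:model} under Assumptions~\ref{assm:rates} and~\ref{assm:domain}, with a splitting \eqref{eq:split} for virus $r$. Suppose that
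\begin{enumerate}[label=\roman*)]
\item $\rho(K(k))\le R$ for all $k$, where $0<R<1$; and
\item $K(k+1)\le e^{\kappa_k}K(k)$ for all $k$, where $\kappa_k\ge0$ has mean at most $\kappa$.
\end{enumerate}
Then $M(k)$ has growth rate at most
\begin{equation}\label{eq:rate}
\ln\bigl(1-\mu(1-\sqrt R)\bigr)+\frac{\kappa\,\omega(G)}{1-\sqrt R}.
\end{equation}
In particular, virus $r$ is exponentially eradicated if
\begin{equation}\label{eq:cond}
\kappa\,\omega(G)<\mu(1-\sqrt R)^2 .
\end{equation}
\end{theorem}
\textit{Proof:} Let $G$ be strongly connected, and put $\omega=\omega(G)$ and $\lambda=\sqrt R$. Fix $\varrho\in(\sqrt R,1)$.

\textit{Step 1: a uniformly positive Lyapunov vector.} Let $A_G$ have entry $1$ in position $(i,j)$ for each edge $j\to i$, and $0$ elsewhere. Set $Q(k)=(K(k)+\tau A_G)/\lambda$. The spectral radius is uniformly continuous on bounded sets, and $\rho(K(k)/\lambda)\le\sqrt R$. We can thus fix $\tau\in(0,1]$ with $\rho(Q(k))\le\varrho$ for all $k$. Each $Q(k)$ is irreducible. By Proposition~\ref{prop:v}~iii), the entries of $v(k)=v(Q(k))$ lie in $[\tau^{N-1},\tau^{1-N}]$.

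\textit{Step 2: the change over one step.} Proposition~\ref{prop:v}~i) gives $v(k)^\top K(k)\le\lambda v(k)^\top$. Since $\kappa_k\ge0$, hypothesis ii) implies $Q(k+1)\le e^{\kappa_k}Q(k)$. Proposition~\ref{prop:v}~ii) and \eqref{eq:step} now yield
\[
v(k+1)^\top M(k)\le e^{\kappa_k\omega/(1-\varrho)}\bigl(1-\mu(1-\lambda)\bigr)v(k)^\top .
\]

\textit{Step 3: iteration.} Iterating this inequality and using the bounds of Step~1, we obtain
\[
\|M(k-1)\cdots M(k_0)\|\le\tau^{2-2N}\bigl(1-\mu(1-\lambda)\bigr)^{k-k_0}\exp\Bigl(\frac{\omega}{1-\varrho}\sum_{j=k_0}^{k-1}\kappa_j\Bigr).
\]
As $\varrho$ can be arbitrarily close to $\sqrt R$, this proves \eqref{eq:rate}. Since $\ln(1-y)\le-y$, the rate is negative under \eqref{eq:cond}, and \eqref{eq:compare} completes the proof. \qed

\medskip
Hypothesis ii) limits only increases, so links may be cut at any moment. Large upward jumps are allowed if they are rare. With (S1), the healing rates may change arbitrarily fast, provided that the next-generation matrix obeys ii). With (S2) and the hypothesis $\rho(M(k))\le1-\eps$ of \citet{gracy}, condition \eqref{eq:cond} holds on every network with $N\ge2$ nodes as soon as
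\begin{equation}\label{eq:S2}
\kappa<\frac{\eps^2}{2(N-1)},
\end{equation}
because $1-\sqrt{1-\eps}\ge\eps/2$. The spectral radius may even exceed one at times.

\begin{cor}\label{cor:avg}
Let Assumptions~\ref{assm:rates} and~\ref{assm:domain} hold, and let $G$ carry every $M(k)$. Suppose that $M(k+1)\le e^{\kappa_k}M(k)$, where $\kappa_k\ge0$ has mean at most $\kappa$. For a fixed $\underline\rho\in(0,1)$, put $\rho_k=\max\{\rho(M(k)),\underline\rho\}$. If $\ln\rho_k$ has mean at most $-\eps$, and
\[
2\sqrt{\kappa\,\omega(G)}+\kappa\,\omega(G)<\eps,
\]
then virus $r$ is exponentially eradicated.
\end{cor}
\textit{Proof:} The proof of \eqref{eq:rate} applies to any nonnegative sequence with a splitting. For $s>0$, apply it with (S2) to $\tilde M(k)=RM(k)/\rho_k$, where $R=(1+s)^{-2}$. Hypothesis ii) holds with $\tilde\kappa_k=\kappa_k+\ln(\rho_k/\rho_{k+1})$. These numbers are nonnegative by monotonicity of the spectral radius. They have mean at most $\kappa$, because $\ln\rho_k$ is bounded and the added terms telescope. Hence $M(k)$ has growth rate at most
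\[
-\eps-\ln R+\ln\sqrt R+\frac{\kappa\,\omega(G)}{1-\sqrt R}\le-\eps+s+\frac{\kappa\,\omega(G)}{s}+\kappa\,\omega(G).
\]
The infimum of the right side over $s>0$ is negative. \qed

\subsection{Links that appear}

In Theorem~\ref{thm:main}, a zero entry of $K$ cannot become positive. The next result removes this restriction.

\begin{theorem}\label{thm:add}
Consider system \eqref{eq:model} under Assumptions~\ref{assm:rates} and~\ref{assm:domain}, with a splitting \eqref{eq:split} for virus $r$, and let $d=d(G)$. Suppose that, for all $k$,
\begin{enumerate}[label=\roman*)]
\item $\rho(K(k))\le1-\eps$, where $0<\eps<1$;
\item $\|K(k)\|\le L$; and
\item $K(k+1)\le e^{\kappa_k}K(k)+E(k)$, where $\kappa_k\ge0$ has mean at most $\kappa$, $E(k)\ge0$, and $\|E(k)\|$ has mean at most $\nu$.
\end{enumerate}
Then virus $r$ is exponentially eradicated if
\begin{equation}\label{eq:add}
\frac{4(d+1)}{\eps^2}\,\kappa+\nu\sum_{s=0}^dL^s\Bigl(\frac2\eps\Bigr)^{s+2}<\mu .
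\end{equation}
\end{theorem}
\textit{Proof:} Let $G$ be strongly connected. Put $\lambda=1-\eps/2$, $Q(k)=K(k)/\lambda$ and $\varrho=(1-\eps)/\lambda$, so that $1/(1-\varrho)=2\lambda/\eps$. Let $\Theta=\sum_{s=0}^dL^s(2/\eps)^{s+1}$ and $v(k)^\top=\one^\top W(Q(k))$. Lemma~\ref{lem:path} gives $\one\le v(k)\le\lambda\Theta\one$. Also $v(k)^\top K(k)=\lambda(v(k)-\one)^\top$, so \eqref{eq:step} applies.

Let $Q''$ be the entrywise minimum of $Q(k+1)$ and $e^{\kappa_k}Q(k)$. Then $\rho(Q'')\le\varrho$ and $0\le Q(k+1)-Q''\le E(k)/\lambda$. The resolvent identity gives
\[
v(k+1)^\top=\Bigl(\one^\top+v(k+1)^\top\bigl(Q(k+1)-Q''\bigr)\Bigr)W(Q'')\le\bigl(1+\Theta\|E(k)\|\bigr)\one^\top W(Q'').
\]
By \eqref{eq:jensen} and Lemma~\ref{lem:path}, $W(Q'')\le e^{2(d+1)\kappa_k/\eps}W(Q(k))$. Together with \eqref{eq:step}, this yields
\[
v(k+1)^\top M(k)\le\exp\Bigl(-\frac{\mu\eps}2+\frac{2(d+1)\kappa_k}{\eps}+\Theta\|E(k)\|\Bigr)v(k)^\top .
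\]
The growth rate is therefore at most $-\mu\eps/2+2(d+1)\kappa/\eps+\Theta\nu$, which is negative by \eqref{eq:add}. \qed

\begin{remark}
Take (S2), $\kappa_k=0$, and let $E(k)$ be the entrywise absolute value of $M(k+1)-M(k)$. The $1$-norm of a matrix is at most $\sqrt N$ times its spectral norm, so Theorem~\ref{thm:add} implies \citep[Theorem~3]{gracy}. For fixed $N$ and $L$, the admissible speed in norm has order $\eps^{d+2}$ instead of $\eps^{4N+2}$. This equals the order given by the method of freezing when $d=N-1$, and improves on it otherwise. We do not claim that the exponent $d+2$ is optimal.
\end{remark}

\section{Persistence: Sharpness of the Speed Limit}\label{sec:sharp}

We now construct periodic systems in which virus $r$ survives although every frozen system is subcritical. The other viruses are given zero transmission rates. We say that virus $r$ \emph{persists} if $\inf_k\|z^r(k)\|>0$ for every solution in $\mathcal D$ such that all entries of $z^r(0)$ are positive and the other viruses are absent. As in \citep{benaim}, we prove growth by following a favorable circuit through the changing network. The following lemma passes from linear growth to the nonlinear model.

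\begin{lem}\label{lem:persist}
Let Assumptions~\ref{assm:rates} and~\ref{assm:domain} hold. Suppose that the rates have period $P$, that the diagonal entries of $hD_f^r(k)$ are at most $\bar\mu<1$, and that $\Phi=M(P-1)\cdots M(0)$ satisfies $\rho(\Phi)>1$. Then virus $r$ persists.
\end{lem}
\textit{Proof:} Let $\Lambda=\rho(\Phi)^{1/P}$, and let $y(0)\ge0$ be an eigenvector of $\Phi$ for $\rho(\Phi)$. The sequence $y(k+1)=M(k)y(k)/\Lambda$ is nonnegative, periodic and never zero. Put $\vartheta=1-1/\Lambda$. Choose $a>0$ so that $ay(0)\le z^r(0)$ and $ay(k)\le(1-\bar\mu)\vartheta\one$ for all $k$.

Suppose that $z^r(k)\ge ay(k)$. If node $i$ is a resource, or an individual with $x_i^r(k)\le\vartheta$, then
\[
z_i^r(k+1)\ge(1-\vartheta)\bigl(M(k)z^r(k)\bigr)_i\ge ay_i(k+1).
\]
Otherwise $z_i^r(k+1)\ge(1-\bar\mu)\vartheta\ge ay_i(k+1)$. By induction, $z^r(k)\ge ay(k)$ for all $k$. \qed

\medskip
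The examples will vary slowly in both directions, that is,
\begin{equation}\label{eq:two}
e^{-\kappa}K(k)\le K(k+1)\le e^{\kappa}K(k)\qquad\text{for all }k.
\end{equation}

\subsection{Two-way paths}

Call a simple path in $G$ \emph{admissible} if its edges are present in both directions, its two ends are individuals, and no two consecutive nodes are resources.

\begin{theorem}\label{thm:path}
For all $R\in(0,1)$ and $\eta>0$ there is $\mu_0(R,\eta)\in(0,1/2]$ with the following property. Let $G$ contain an admissible path with $d\ge1$ edges, and let $0<\mu\le\mu_0(R,\eta)$. Then there is a periodic system satisfying Assumptions~\ref{assm:rates} and~\ref{assm:domain}, with $hD_f^r=\mu I$, in which virus $r$ persists. Its next-generation matrices are carried by $G$, have spectral radius less than $R$, and satisfy \eqref{eq:two} with
\[
\kappa=\frac{(2+\eta)\,\mu(1-R)}{d}.
\]
\end{theorem}
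\textit{Proof:} \textit{Step 1: construction.} Choose $b\in(0,R/2)$ with $4b<\eta(1-R)$. Put $g=1-R+2b$ and $\xi_0=1/((2+\eta)(1-R))$, so that $2\xi_0g<1$. We can then choose an integer $J\ge1$ with
\[
\Psi:=\ln(b\xi_0)+J-1-\xi_0-(2J-1)\xi_0g>0 .
\]
These choices depend only on $R$ and $\eta$. Let $T=\lceil\xi_0d/\mu\rceil$ and $P=4JT$, and define the triangular wave $\theta(k)=J-\dist(k,P\mathbb Z)/T\in[-J,J]$. Label the path $0,\dots,d$ and set
\[
K_{00}=K_{dd}=R-2b,\qquad K_{i+1,i}(k)=be^{\theta(k)},\qquad K_{i,i+1}(k)=be^{-\theta(k)}\quad(0\le i<d).
\]
All other entries are zero. Take $hD_f^r=\mu I$ and $hB_f^r(k)=\mu K(k)$, so that $M(k)=(1-\mu)I+\mu K(k)$.

Since $\theta$ changes by $1/T\le\kappa$ per step, \eqref{eq:two} holds. Conjugation by $\diag(e^{i\theta(k)})$ on the path turns $K(k)$ into a nonnegative matrix with row sums at most $\max\{R-b,2b\}$. Hence $\rho(K(k))<R$. Admissibility gives $A_w^r=0$. With $w^r_{\max}=1+2be^J$, the inequalities \eqref{eq:inv} hold once $\mu(w^r_{\max})^2<1$.

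\textit{Step 2: growth.} Let $\mu\le\xi_0$, so that $T\ge d$. The entry $\Phi_{00}$ is a sum over closed walks of length $P$, in which step $k$ is weighted by $M(k)$. Keep only the walks that
\begin{itemize}
\item make $d$ forward moves during steps $0,\dots,T-1$, when $\theta\ge J-1$;
\item make $d$ backward moves during steps $2JT,\dots,2JT+T-1$, when $-\theta\ge J-1$; and
\item stay in place at all other steps.
\end{itemize}
A stay has weight at least $1-\mu$, and a stay at an end of the path has weight $1-\mu g$. Hence
\[
\Phi_{00}\ge\left[\binom Td\bigl(\mu be^{J-1}\bigr)^d(1-\mu)^T(1-\mu g)^{(2J-1)T}\right]^2 .
\]
Put $\xi=T\mu/d\in[\xi_0,\xi_0+\mu]$. From $\binom Td\ge(T/d)^d$ we get
\[
\frac{\ln\Phi_{00}}{2d}\ge\ln(b\xi)+J-1+\xi\,\frac{\ln(1-\mu)}{\mu}+(2J-1)\,\xi\,\frac{\ln(1-\mu g)}{\mu}.
\]
As $\mu\to0$, the right side tends to $\Psi>0$, uniformly in $d$. Thus $\rho(\Phi)\ge\Phi_{00}>1$ for all $\mu$ below a bound that depends only on $R$ and $\eta$. Lemma~\ref{lem:persist} applies. \qed

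\subsection{Directed cycles near the epidemic threshold}

The speed in Theorem~\ref{thm:path} is linear in $1-R$, whereas \eqref{eq:cond} is quadratic. A wave traveling around a cycle shows that the square is needed.

\begin{theorem}\label{thm:cycle}
Let $G$ contain a directed cycle consisting of $c\ge3$ individuals. Let $R=1-\eps$ with $0<\eps\le10^{-5}$, and let $0<\mu\le1/2$. Then there is a periodic system satisfying Assumptions~\ref{assm:rates} and~\ref{assm:domain}, with $hD_f^r=\mu I$, in which virus $r$ persists. Its next-generation matrices are carried by $G$, have spectral radius less than $R$, and satisfy \eqref{eq:two} with
\[
\kappa=\frac{10^5\mu\,\eps^2}{c}.
\]
There is also a persistent periodic system, with constant transmission rates and varying healing rates, in which the matrices $K=M$ of (S2) have these three properties with $\mu=1$.
\end{theorem}
\textit{Proof:} We carry out the linear estimates for all $\mu\in(0,1]$.

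\textit{Step 1: construction.} Label the cycle by the integers modulo $c$. Put
\[
u=\Bigl\lceil\frac1{4\mu\eps}\Bigr\rceil,\qquad P=2uc,\qquad \sigma=\frac{12^3e\,\eps}{u(c-2)},\qquad t_i=2ui+\frac{3u}2 ,
\]
and define
\[
g_i(k)=\eps+\sigma\max\Bigl\{\dist(k-t_i,P\mathbb Z)-\frac{3u}2,\,0\Bigr\},\qquad K_{ii}(k)=R-g_i(k),\qquad K_{i+1,i}=12\eps .
\]
All other entries are zero. Let $M(k)=(1-\mu)I+\mu K(k)$. We have $g_i\le\eps+\sigma uc\le(1+3\cdot12^3e)\eps<0.142$, so $K_{ii}\ge0.85$. Each $g_i$ changes by at most $\sigma$ per step. Hence $\ln K_{ii}$ changes by at most
\[
\frac{\sigma}{0.85}\le\frac{4\cdot12^3e}{0.85}\cdot\frac{3\mu\eps^2}{c}<\frac{10^5\mu\eps^2}{c},
\]
which proves \eqref{eq:two}.

\textit{Step 2: the frozen matrices.} On the cycle, the characteristic polynomial of $K(k)$ is $\prod_i(t-K_{ii})-(12\eps)^c$, and it increases for $t\ge R$. As the spectral radius is an eigenvalue, $\rho(K(k))<R$ follows once $\prod_ig_i(k)>(12\eps)^c$.

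The points $t_i$ are spaced $2u$ apart on the circle $\mathbb R/P\mathbb Z$. For $0\le j<c$, at most $j$ of them lie at distance less than $ju$ from $k$. If the values $g_i(k)$ are listed in increasing order and numbered from $0$, the $j$th is therefore at least $\eps+\sigma u\max\{j-3/2,0\}$. Concavity of the logarithm gives $\sum_{i=1}^{c-2}\ln(i-\frac12)\ge\int_0^{c-2}\ln t\,dt$. Consequently,
\[
\prod_ig_i(k)>\eps^2(\sigma u)^{c-2}\prod_{i=1}^{c-2}\Bigl(i-\frac12\Bigr)\ge\eps^2\Bigl(\frac{\sigma u(c-2)}e\Bigr)^{c-2}=12^{3(c-2)}\eps^c\ge(12\eps)^c .
\]

\textit{Step 3: growth.} Consider walks that start at node $0$ and run during steps $u,\dots,P+u-1$. For $i=1,\dots,c$, let them move from $i-1$ to $i$ at one of the $u$ steps $2ui,\dots,2ui+u-1$, and let them stay in place otherwise. Every stay at node $i$ occurs within distance $3u/2$ of $t_i$, where $g_i=\eps$ and $M_{ii}=1-2\mu\eps$. Hence
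\[
\bigl(M(P+u-1)\cdots M(u)\bigr)_{00}\ge\bigl[12u\mu\eps\,(1-2\mu\eps)^{2u}\bigr]^c .
\]
Since $\frac14\le u\mu\eps\le\frac14+\eps$, the bracket is at least $3\exp\bigl(-\frac{1+4\eps}{1-2\eps}\bigr)>1$. Cyclic shifts of a product have the same spectral radius, so $\rho(\Phi)>1$.

\textit{Step 4: realization.} For $\mu\le1/2$, take $hD_f^r=\mu I$ and $hB_f^r(k)=\mu K(k)$. For the last assertion, use the construction with $\mu=1$. Let the diagonal entries of $hD_f^r(k)$ be $\eps+g_i(k)$ on the cycle and $1/2$ elsewhere, and let $hB_f^r$ consist only of the entries $12\eps$. The state matrix then equals the matrix of Step~1 on the cycle and $I/2$ elsewhere. In both cases \eqref{eq:inv} holds, and Lemma~\ref{lem:persist} applies. \qed

\medskip
The last assertion, with $c=N$, shows that \eqref{eq:S2} has the optimal order in both $\eps$ and $N$ for small $\eps$.

\begin{remark}
\citet{gracy} assume that every resource is contaminated by some individual. In our examples the bounds $\rho(K(k))<R$ and \eqref{eq:inv} are strict and involve finitely many matrices. Any zero entries of $B^s$, $B_w^s$ and $C_w^s$, for any virus $s$, can thus be replaced by a small positive constant, with $G$ enlarged if needed. This preserves \eqref{eq:two} and does not decrease $\rho(\Phi)$.
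\end{remark}

\subsection{The critical speed}

Consider all systems that satisfy Assumptions~\ref{assm:rates} and~\ref{assm:domain} and $hD_f^r(k)\ge\mu I$, and whose next-generation matrices are carried by $G$, with $\rho(K(k))\le R$ and $K(k+1)\le e^\kappa K(k)$. Let $\kappa^*=\kappa^*(G,R,\mu)$ be the supremum of the $\kappa\ge0$ for which virus $r$ is exponentially eradicated in all of them.

\begin{cor}\label{cor:critical}
Suppose that $G$ contains an admissible path with $d=d(G)\ge1$ edges. Let $0<R<1$, $0<\eta\le1$ and $0<\mu\le\mu_0(R,\eta)$.
\begin{enumerate}[label=\roman*)]
\item We have
\[
\frac{(1-\sqrt R)^2}{d}\le\frac{\kappa^*}{\mu}\le\frac{(2+\eta)(1-R)}{d}.
\]
\item If $d=N-1$, the lower bound can be doubled. Hence
\[
\lim_{R\to0}\,\liminf_{\mu\to0}\frac{\kappa^*}\mu=\lim_{R\to0}\,\limsup_{\mu\to0}\frac{\kappa^*}\mu=\frac2{N-1}.
\]
\item If $G$ also contains a directed cycle consisting of at least $\max\{3,2d/5\}$ individuals, then
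\[
\frac14\cdot\frac{\mu(1-R)^2}{d}\le\kappa^*\le3\cdot10^5\cdot\frac{\mu(1-R)^2}{d}.
\]
\end{enumerate}
The same bounds hold if $\kappa^*$ is defined with the two-sided condition \eqref{eq:two}.
\end{cor}
\textit{Proof:} The lower bounds follow from Theorem~\ref{thm:main}, from \eqref{eq:omega}, and from $1-\sqrt R\ge(1-R)/2$. The upper bound in i) and ii) is Theorem~\ref{thm:path}. For iii), use Theorem~\ref{thm:cycle} if $1-R\le10^{-5}$. Otherwise use i) and $3(1-R)\le3\cdot10^5(1-R)^2$. \qed

\medskip
All three parts apply to the complete layered network with $n\ge\max\{3,q+1\}$, since the resources can be placed between consecutive individuals of a spanning path. Part i) applies to every connected undirected network of at least two individuals. Part iii) applies whenever such a network is $3$-connected, because a $3$-connected graph with a path of length $d$ has a cycle of length at least $2d/5$ \citep{bondy}.

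\section{Numerical Analysis}

We evaluate the bounds for the network size used by \citet{gracy}, namely $n=10$ and $q=5$, with $h=0.001$. The figures come from the formulas above and involve no simulation. Let $D_f^r=2I$ and $R=1/4$. Then $\mu=0.002$, and the mean infectious period is $500$ steps.

\medskip\noindent
\textbf{Arbitrary networks:} Theorem~\ref{thm:main} guarantees eradication for $\kappa<\mu/28$. Every transmission rate may thus grow by about $3.6\%$ per infectious period, as long as the reproduction number stays at most $1/4$. On the complete network, Theorem~\ref{thm:path} shows that no bound above $3\mu/28$ is valid in the limit of fine sampling.

For comparison, when $\rho(K(k))=1/4$ we have $\rho(M(k))=0.9985$, and the explicit bound in the proof of \citep[Theorem~3]{gracy} allows $M$ to change by less than $10^{-200}$ per step. Under Theorem~\ref{thm:main}, an entry of $K$ of size $0.1$ may change $M$ by about $1.4\cdot10^{-8}$ per step.

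\medskip\noindent
\textbf{Spread through the infrastructure only:} If distinct individuals infect each other only through resources, then $d(G)\le2q=10$. Eradication is guaranteed for $\kappa<\mu/40$, whatever the size of the population. If $n\ge6$ and $G$ links every individual to every resource in both directions, then no bound above $0.15\mu$ is valid in the limit of fine sampling.

\section{Conclusion}

We have shown that a subcritical virus in the time-varying multi-competitive SIWS model is eradicated whenever its next-generation matrix grows at a relative speed below $\mu(1-\sqrt R)^2/\omega(G)$. For fine sampling, this limit has the optimal order on networks in which a longest path is admissible and some cycle of individuals has comparable length. On networks with a spanning admissible path, it is asymptotically exact as $R\to0$.

Two questions remain open here. The first is the exact constant for a fixed $R>0$; the constant in Theorem~\ref{thm:cycle} has not been optimized. The second is the order of the critical speed on directed networks whose two-way paths and cycles are all much shorter than their longest path.

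\begin{thebibliography}{99}
\bibitem[Alfa et~al.(2002)]{alfa} A.~S. Alfa, J.~Xue, and Q.~Ye. Entrywise perturbation theory for diagonally dominant M-matrices with applications. \emph{Numer. Math.}, 90:401--414, 2002.
\bibitem[Bena\"im et~al.(2024)]{benaim} M.~Bena\"im, C.~Lobry, T.~Sari, and \'E.~Strickler. Sufficient condition for dispersal-induced growth on dynamic networks. arXiv:2411.07821, 2024.
\bibitem[Bondy and Locke(1981)]{bondy} J.~A. Bondy and S.~C. Locke. Relative lengths of paths and cycles in 3-connected graphs. \emph{Discrete Math.}, 33:111--122, 1981.
\bibitem[Briat(2020)]{briat} C.~Briat. Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems. arXiv:2005.01771, 2020.
\bibitem[Cui et~al.(2022)]{cui} S.~Cui, F.~Liu, H.~Jard\'on-Kojakhmetov, and M.~Cao. Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources. arXiv:2206.07425, 2022.
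\bibitem[Desoer(1970)]{desoer} C.~A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. \emph{Electron. Lett.}, 6:339--340, 1970.
\bibitem[Diekmann et~al.(1990)]{diekmann} O.~Diekmann, J.~A.~P. Heesterbeek, and J.~A.~J. Metz. On the definition and the computation of the basic reproduction ratio $R_0$ in models for infectious diseases in heterogeneous populations. \emph{J. Math. Biol.}, 28:365--382, 1990.
\bibitem[Gao et~al.(2018)]{gao} X.~Gao, D.~Liberzon, J.~Liu, and T.~Ba\c{s}ar. Unified stability criteria for slowly time-varying and switched linear systems. \emph{Automatica}, 96:110--120, 2018.
\bibitem[Gracy et~al.(2023)]{gracy} S.~Gracy, Y.~Wang, P.~E. Par\'e, and C.~A. Uribe. Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network. arXiv:2303.08859, 2023.
\bibitem[Johnson and Smith(1999)]{johnson} C.~R. Johnson and R.~L. Smith. Path product matrices. \emph{Linear Multilinear Algebra}, 46:177--191, 1999.
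\bibitem[Katriel(2021)]{katriel} G.~Katriel. Dispersal-induced growth in a time-periodic environment. arXiv:2104.01589, 2021.
\bibitem[Kingman(1961)]{kingman} J.~F.~C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.}, 12:283--284, 1961.
\bibitem[Lawler and Limic(2010)]{lawler} G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem[Liu(2021)]{liu} S.~Liu. Unified stability criteria for perturbed LTV systems with unstable instantaneous dynamics. arXiv:2111.07443, 2021.
\bibitem[Mierczy\'nski(2014)]{mierczynski} J.~Mierczy\'nski. Instability in linear cooperative systems of ordinary differential equations. arXiv:1412.7070, 2014.
\bibitem[O'Cinneide(1993)]{ocinneide} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65:109--120, 1993.
\bibitem[Vinograd(1983)]{vinograd} R.~E. Vinograd. An improved estimate in the method of freezing. \emph{Proc. Amer. Math. Soc.}, 89:125--129, 1983.
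\bibitem[Willoughby(1977)]{willoughby} R.~A. Willoughby. The inverse M-matrix problem. \emph{Linear Algebra Appl.}, 18:75--94, 1977.
\end{thebibliography}
\end{document}
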